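# Membership Inference without an Attacker: Stability of Private Robust Learning when Everyone Follows the Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

Boudou et al. recently showed how Byzantine participants can destabilize locally private robust gradient descent. They eavesdrop for many rounds, infer whether a sample is present, and then hide a biased update in the privacy noise. We ask what remains of this attack when every participant follows the protocol, as under data poisoning.

We prove a dimension-free stability bound at every noise level. For small noise, we match it with an instance that contains no attacker. On strongly convex quadratic losses, the SMEA aggregation rule itself accumulates evidence about one sample, for exponentially many rounds, and then moves the model accordingly. Up to a constant, the final model reveals membership as well as the complete transcript does, whereas averaging over $n$ participants and $T$ rounds gains a factor of order $\sqrt{nT}$. Finally, above a noise level that does not depend on the horizon, the sample size or the dimension, the guarantees of averaging return for strongly convex losses.

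## 1 Introduction

In federated learning, a server trains a model from gradients computed by $n$ participants. Two protections are often combined. Each participant adds Gaussian noise to its gradient, which gives local differential privacy (LDP). The server replaces the average by a robust rule that tolerates $f$ Byzantine participants. A reference algorithm is Safe-DGD with smallest maximum eigenvalue averaging (SMEA) [1, 4].

**Related work.** Boudou, Le Bars, Gupta and Bellet [1] study the uniform stability of Safe-DGD. Their bound contains a term proportional to $\sigma\sqrt{f/n}\sqrt{1+d/n}$, where $\sigma$ is the noise level and $d$ the dimension. Their lower bound has two phases. Byzantine participants first run a membership inference attack (MIA) on the messages of one honest participant. They then steer the model under cover of the noise. This requires eavesdropping, memory and forged messages, and [1] suggests cryptographic restrictions on misbehavior as a remedy.

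Enforcing the protocol leaves only data poisoning. Without noise, the stability overhead of SMEA under poisoning is of order $f/n$ [2]. Moreover, only affine rules preserve the monotonicity used in classical stability proofs [3, 5]. Neither [2] nor [3] gives stability bounds under local privacy noise.

With plain averaging and strongly convex losses, the last iterate is far more private than the transcript. Its privacy loss stays bounded as $T$ grows [6, 7, 8], and it benefits from the noise of all participants. The counterexamples to last-iterate amplification in [9, 10] store the history in the iterate by means of a non-convex objective. This leads to our question: *if the losses are convex and nobody eavesdrops, keeps state or forges a message, is the two-phase attack gone?*

**Contributions.** We show that it is not, unless the noise is large compared with the gradients.

**(i) The noise gives much less cover.** Under poisoning, the noise term falls to $\sigma\frac fn\sqrt{\ln(en/f)}$, with no dependence on the dimension (Theorem 3.1).

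**(ii) Large noise restores averaging.** For strongly convex losses, enough noise gives SMEA and the trimmed mean the $O(1/(nm))$ stability of averaging, where $m$ is the local sample size. This holds for every $T$, including horizons at which the LDP guarantee is vacuous (Theorem 3.2).

**(iii) At small noise, the aggregator runs the attack.** With honest participants and quadratic losses of any condition number above one, SMEA carries out both phases. This gives matching lower bounds on stability and on membership inference from the final model (Theorem 3.3).

## 2 Preliminaries

**Problem setting.** Participant $i\in[n]$ holds $m$ samples. We write $g_i(\theta)$ for the gradient of its empirical risk, $\bar g$ for the mean of the $g_i$, and $h=n-f$, where $1\le f<n/2$. All participants follow the protocol. Their datasets are arbitrary but fixed before training, which covers both poisoning and the absence of any attack.

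The domain $\Theta\subseteq\mathbb R^d$ is closed and convex. A loss is *admissible* if each $\ell(\cdot;z)$ is $L$-smooth and $\lambda$-strongly convex on $\mathbb R^d$, with $\|\nabla\ell\|\le C$ on $\Theta$. We allow $\lambda=0$.

**Robust aggregation.** For vectors $X_1,\dots,X_n$ and $I\subseteq[n]$, let $\bar X_I$ be the mean over $I$, and let

$$\Lambda_I=\lambda_{\max}\Big(\sum_{i\in I}(X_i-\bar X_I)(X_i-\bar X_I)^\top\Big).$$

A *selection rule* outputs $\bar X_I$ for some input-dependent set $I$ of size $h$. SMEA [4] selects a minimizer of $\Lambda_I$. We break ties uniformly at random.

**The Safe-DGD algorithm.** Given a rule $F$, a point $\theta_0\in\Theta$ and a step size $\gamma\le1/L$, the algorithm iterates

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\gamma F(X_{t,1},\dots,X_{t,n})\big),\qquad X_{t,i}=g_i(\theta_t)+\xi_{t,i},$$

and returns $\theta_T$. The $\xi_{t,i}\sim\mathcal N(0,\sigma^2I_d)$ are independent, with $\sigma>0$. We set

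$$\tau=\min\{\gamma T,1/\lambda\},\qquad \mu=\frac{2C\sqrt T}{m\sigma}.$$

With the $(\varepsilon,\delta)$-LDP calibration of [1], $\mu=\varepsilon/\sqrt{2\ln(1/\delta)}$. The weak and strong privacy regimes of [1] are $\mu\gtrsim1$ and $\mu\ll1$.

**Stability and membership inference.** Let $\theta_T,\theta_T'$ be the outputs on two datasets that differ in one sample. Taking suprema over such pairs and over $z$, define

$$\mathrm{Stab}=\sup\big|\mathbb E\,\ell(\theta_T;z)-\mathbb E\,\ell(\theta_T';z)\big|,\qquad \mathrm{Adv}=\sup\mathrm{TV}(\theta_T,\theta_T').$$

The first quantity is uniform stability, which bounds the expected generalization error [5]. The second is the best MIA advantage of an observer who sees only the final model. If that model is $(\varepsilon',\delta')$-differentially private, then $\mathrm{Adv}\le\varepsilon'+\delta'$.

The two complete transcripts have relative entropy at most $\mu^2/2$. By Pinsker's inequality, even an eavesdropper has advantage at most $\min\{1,\mu/2\}$. Plain averaging satisfies $\mathrm{Stab}\le2\tau C^2/(nm)$ and, for $\lambda>0$, $\mathrm{Adv}=O\big(\mu/(\gamma\lambda\sqrt{nT})\big)$ [5, 7, 8].

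## 3 Stability and membership inference without misbehavior

**Upper bounds.** The first bound holds at every noise level. Its proof is in Appendix A.2.

**Theorem 3.1.** *For every admissible loss and every selection rule,*

$$\mathrm{Stab}\le\tau C\Big(\frac{2C}{nm}+B\min\{2,\mu\}\Big),\qquad B=\frac fn\Big(2C+3\sigma\sqrt{\ln(en/f)}\Big).$$

As $\sigma\to0$, this recovers the order found in [2]. If $T\ln(en/f)\le m^2$, the bound is at most $\tau C^2\big(\frac2{nm}+\frac{10f}n\big)$ for all $\sigma$ and $d$. At such horizons, noise worsens the worst-case stability of SMEA by at most a constant factor.

Running both trajectories with the same noise does not give this bound. They may select different subsets, whose noise averages differ by about $\sigma\sqrt{fd}/n$. We compare their laws instead.

The second bound concerns large noise. Say that $F$ has *spread* $\nu\ge1$ if $\operatorname{Var}\psi(F(g+\xi))\le\nu^2\sigma^2/n$ for every 1-Lipschitz $\psi$ and every $g=(g_1,\dots,g_n)$ with $\|g_i\|\le C$.

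**Theorem 3.2.** *Let the loss be admissible with $\lambda>0$. Let $F$ be permutation-invariant and translation-equivariant, with at most linear growth and spread $\nu$. If $\sigma\ge\sigma_+:=10\nu CL/\lambda$, then for all $T$ and $d$,*

$$\mathrm{Stab}\le\frac{6C^2}{\lambda nm},\qquad \mathrm{Adv}\le\frac4{\gamma\lambda}\cdot\frac{\mu}{\sqrt{nT}}.$$

*One may take $\nu=1+4f\sqrt{\ln(en/f)/n}$ for SMEA, and $\nu=\sqrt{n/(n-2f)}$ for the coordinate-wise trimmed mean.*

The proof is in Appendix A.3. Non-affine rules do not preserve monotonicity [3], but the noisy update is a contraction in Wasserstein distance. It is known that noise brings the expected median close to the mean [11]. Here we need the corresponding statement for the derivative with respect to each participant's gradient. Its proof uses symmetry, in the spirit of amplification by shuffling [12].

**Lower bounds.** Below, $c>0$ is a sufficiently small absolute constant. The proof is in Appendix A.4.

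**Theorem 3.3.** *Let $F$ be SMEA, with $n\ge8f$, $16\le T\le2^{f/4}$ and $0\le\lambda<L$. Set $\chi=\gamma(L-\lambda)$ and suppose that*

$$\sigma\le\sigma_-:=\frac{c\,\chi^2fC}{n^2\sqrt{\ln(nmT)}}.$$

*There are a box $\Theta$ of dimension $d\le4\log_2T$ and an admissible quadratic loss such that, with $\theta_0=0$ and all participants honest,*

$$\mathrm{Stab}\ge c\,\tau C^2\frac fn\min\{1,\mu\},\qquad \mathrm{Adv}\ge c\min\{1,\mu\}.$$

*If also $C/\sqrt m\le\sigma_-$, there are local distributions for which i.i.d. sampling gives an expected generalization error of at least*

$$c\,\frac{\tau C^2}{nm}\cdot\frac fn\min\Big\{\sqrt m,\ \frac{C\sqrt T}{\sigma}\Big\}.$$

The condition on $\sigma$ depends only logarithmically on $m$ and $T$, so both privacy regimes are covered. The advantage grows as $\sqrt T$ even when $\gamma=1/L$ and $L=1.01\lambda$. In that case, one step of averaging shrinks the distance between two iterates by a factor of more than 100.

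**How the aggregator runs the attack.** In our instance, the gradients are spread mainly along one direction. SMEA then acts as a bank of comparators: in each of $f$ pairs of participants, it drops the more extreme member. An off-diagonal Hessian entry lets a comparison depend on the current model. A linear term lets the surviving member write one bit into the model. Each pair is therefore a threshold gate.

One pair compares the target participant with a reference participant. Its outcome has bias of order $\min\{1,C/(m\sigma)\}$, as for an eavesdropper on the target's channel. Other pairs form a binary counter that adds up these outcomes. If the count is high enough, SMEA switches to trimming the opposite side, which shifts the aggregate by order $Cf/n$.

The two phases follow [1], and the switch between two extreme groups comes from the poisoning lower bound of [2]. Storing a test statistic in the iterate is due to [9]. Computing with recurrent threshold gates goes back to [13]. The new point is that robust aggregation supplies all the required nonlinearity, while every loss is a convex quadratic.

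**Corollary 3.4.** *Let $F$ be SMEA, with $n\ge8f$, $16\le T\le2^{f/4}$, $L=2\lambda$ and $\gamma=1/L$. The worst cases over dimensions, domains and admissible losses are as follows.*

| Noise | Stab | Adv |
|---|---|---|
| $\sigma\le\sigma_-$ | $\Theta\big(\frac{C^2}{\lambda}\frac fn\min\{1,\mu\}\big)$ | $\Theta(\min\{1,\mu\})$ |
| $\sigma\ge\sigma_+$ | $O\big(\frac{C^2}{\lambda nm}\big)$ | $O\big(\mu/\sqrt{nT}\big)$ |

Indeed, $\sigma\le\sigma_-$ implies $B\le5Cf/n$ and $\mu\ge2/m$. Theorems 3.1 and 3.3 therefore match, and they do so for all $\gamma\le1/L$ and $0\le\lambda<L$. For $n\asymp f\asymp\log T$, both thresholds equal $C$ up to polylogarithmic factors in $m$ and $T$.

## 4 Conclusion

Enforcing the protocol removes the dimension-dependent cost of privacy noise found in [1]. It does not remove membership inference over many rounds, because SMEA can perform that inference itself. At small noise, convexity alone cannot justify last-iterate privacy accounting for Safe-DGD beyond a constant factor in the advantage.

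We do not determine the stability between $\sigma_-$ and $\sigma_+$. At fixed $\gamma L$ and $L/\lambda$, their ratio is polynomial in $n$, up to logarithms. We also do not know whether the $\sigma$ term of Theorem 3.1 is necessary for SMEA. Our lower bound is a worst-case construction with unoptimized constants, and we make no empirical claim about typical data.

## A Deferred proofs from Section 3

### A.1 Supporting lemmas

We use two standard facts. First, a gradient step of size $\gamma\le1/L$ on an admissible loss is $(1-\gamma\lambda)$-Lipschitz. Second, if $G$ is $K$-Lipschitz and $\xi\sim\mathcal N(0,\varsigma^2I)$, then [14, Theorems 3.20 and 5.6]

$$\operatorname{Var}G(\xi)\le K^2\varsigma^2,\qquad \mathbb P(|G(\xi)-\mathbb EG(\xi)|>x)\le2e^{-x^2/(2K^2\varsigma^2)}.\tag{1}$$

**Lemma A.1.** *Let $F$ be a selection rule, let $\|g_i\|\le C$, and let $X=g+\xi$. For a 1-Lipschitz $\psi$, define $\hat\psi(x)=\mathbb E\psi(x+\xi^\circ)$, where $\xi^\circ\sim\mathcal N(0,\varsigma^2I_d)$ and $\varsigma^2=\sigma^2f/(nh)$. Then*

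$$\|\psi(F(X))-\hat\psi(\bar X)\|_{L^2}\le B.$$

*Proof.* Fix $I$ of size $h$. We have $\|\bar g_I-\bar g\|\le2Cf/n$. The vector $\bar\xi_I-\bar\xi$ has the law of $\xi^\circ$ and is independent of $\bar X$. By (1), the variable

$$Z_I=\psi(\bar X+\bar\xi_I-\bar\xi)-\hat\psi(\bar X)$$

satisfies $\mathbb P(|Z_I|>x)\le2e^{-x^2/(2\varsigma^2)}$. A union bound and integration give

$$\mathbb E\max_IZ_I^2\le2\varsigma^2\Big(1+\ln\Big(2\binom nf\Big)\Big)\le4\varsigma^2f\ln\frac{en}f\le8\sigma^2\frac{f^2}{n^2}\ln\frac{en}f.$$

Finally, $|\psi(F(X))-\hat\psi(\bar X)|\le2Cf/n+\max_I|Z_I|$. ∎

**Lemma A.2.** *Let $G:(\mathbb R^d)^n\to\mathbb R$ be permutation-invariant, with at most linear growth, and let $\Psi(g)=\mathbb EG(g+\xi)$. Suppose $\sigma\ge4C$ and $\|g_i-g_j\|\le2C$ for all $i,j$. Write $V^2=\operatorname{Var}G(g+\xi)$ and $\overline{\nabla\Psi}=\frac1n\sum_j\nabla_j\Psi(g)$. Then, for every $i$,*

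$$\|\overline{\nabla\Psi}\|\le\frac V{\sigma\sqrt n},\qquad\|\nabla_i\Psi(g)-\overline{\nabla\Psi}\|\le\frac{5CV}{\sigma^2\sqrt n}.$$

*Proof.* Let $z_j=\xi_j/\sigma$, fix a unit vector $w$, and write $G$ for $G(g+\xi)$. Differentiating the Gaussian density gives $\sigma\langle w,\nabla_j\Psi\rangle=\mathbb E[G\langle w,z_j\rangle]$. Averaging over $j$ and applying Cauchy–Schwarz proves the first bound.

For $j\ne i$, put $v_j=(g_i-g_j)/\sigma$. Exchanging $g_i$ and $g_j$ multiplies the density of the messages by $E_j=\exp(\langle v_j,z_j-z_i\rangle-\|v_j\|^2)$. By symmetry, $\nabla_i\Psi(g)$ equals $\nabla_j\Psi$ evaluated after this exchange. Hence

$$\sigma\langle w,\nabla_i\Psi-\nabla_j\Psi\rangle=\mathbb E[GQ_j],\qquad Q_j=\langle w,z_j-v_j\rangle E_j-\langle w,z_j\rangle.$$

Given $z_i$, the $Q_j$ are independent and centered. Completing the square, and using $\|v_j\|\le1/2$, gives

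$$\mathbb EQ_j^2=e^{2\|v_j\|^2}\big(1+\langle w,v_j\rangle^2\big)-1\le e^{3\|v_j\|^2}-1\le5\|v_j\|^2\le\frac{20C^2}{\sigma^2}.$$

Thus $\|\frac1n\sum_{j\neq i}Q_j\|_{L^2}\le5C/(\sigma\sqrt n)$, and Cauchy–Schwarz proves the second bound. ∎

### A.2 Proof of Theorem 3.1

Fix $\phi=\ell(\cdot;z)$. Consider the reference chain that uses $\bar X_t+\xi^\circ_t$ in place of $F(X_t)$, with independent $\xi_t^\circ$ as in Lemma A.1. Let $V_t(\theta)$ be its expected final value of $\phi$ when started from $\theta$ at time $t$.

Along the actual trajectory, set $\psi_t(x)=V_{t+1}(\Pi_\Theta(\theta_t-\gamma x))$. Coupling reference chains with the same noise shows that $\psi_t$ is $K_t$-Lipschitz, where

$$K_t=\gamma C(1-\gamma\lambda)^{T-t-1},\qquad\sum_{t<T}K_t\le\tau C.$$

Let $\mathbb E_t$ denote expectation given the past. We have $V_{t+1}(\theta_{t+1})=\psi_t(F(X_t))$ and $V_t(\theta_t)=\mathbb E_t\hat\psi_t(\bar X_t)$. Therefore

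$$\phi(\theta_T)-V_0(\theta_0)=\sum_{t<T}(R_t+N_t),\tag{2}$$

where

$$R_t=\psi_t(F(X_t))-\hat\psi_t(\bar X_t),\qquad N_t=\hat\psi_t(\bar X_t)-\mathbb E_t\hat\psi_t(\bar X_t).$$

Lemma A.1 gives $\|R_t\|_{L^2}\le K_tB$. The $N_t$ are martingale differences, and (1) gives $\|N_t\|_{L^2}\le K_t\sigma/\sqrt n$.

**The factor 2.** By (2), $|\mathbb E\phi(\theta_T)-V_0(\theta_0)|\le\tau CB$. Changing one sample changes $\bar g$ by at most $2C/(nm)$, and hence changes $V_0(\theta_0)$ by at most $2\tau C^2/(nm)$. The triangle inequality proves the bound with the factor 2.

**The factor $\mu$.** Suppose the datasets differ at participant 1. Replace its gradient by $(1-\alpha)g_1+\alpha g_1'$ for $\alpha\in[0,1]$. Everything above holds for each $\alpha$.

The iterates are functions of the messages and of the rule's internal randomness, and these functions do not depend on $\alpha$. The drifts are bounded, and $\phi(\theta_T)$ grows at most linearly in the messages. We may therefore differentiate the density of the messages:

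$$\frac{d}{d\alpha}\mathbb E\phi(\theta_T)=\mathbb E[\phi(\theta_T)\Gamma],\qquad\Gamma=\frac1{\sigma^2}\sum_{t<T}\langle\Delta_t,\xi_{t,1}\rangle,$$

where $\Delta_t=g_1'(\theta_t)-g_1(\theta_t)$ has norm at most $2C/m$.

We have $\mathbb E\Gamma=0$ and $\|\Gamma\|_{L^2}\le\mu$, so $|\mathbb E[R_t\Gamma]|\le K_tB\mu$. Given the past, $N_t$ depends only on $\bar\xi_t$, and $\mathbb E[\xi_{t,1}\mid\bar\xi_t]=\bar\xi_t$. Orthogonality of martingale differences then gives

$$|\mathbb E[N_t\Gamma]|=\frac{|\mathbb E[N_t\langle\Delta_t,\bar\xi_t\rangle]|}{\sigma^2}\le K_t\frac{2C}{nm}.$$

Substituting (2) and integrating over $\alpha$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

**Contraction.** Take one step from $\theta$ on one dataset and from $\theta'$ on a neighboring dataset. Write $g=(g_i(\theta))_i$ and $g'=(g_i'(\theta'))_i$. By translation equivariance, the first step produces

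$$\Pi_\Theta\big(w-\gamma F(g-\bar g+\xi)\big),\qquad w=\theta-\gamma\bar g,$$

where $\bar g$ is subtracted from every entry. Define $w'$ likewise. Then

$$\|w-w'\|\le(1-\gamma\lambda)\|\theta-\theta'\|+\frac{2\gamma C}{nm}.$$

Fix a 1-Lipschitz $\phi$. Apply Lemma A.2 to $G(x)=\phi(\Pi_\Theta(w-\gamma F(x)))$, averaged over any tie-breaking, along the segment from $g-\bar g$ to $g'-\bar g'$. At each point of the segment, the entries lie in a common ball of radius $C$. Hence $V\le\gamma\nu\sigma/\sqrt n$, and

$$\|\nabla_i\Psi-\overline{\nabla\Psi}\|\le\frac{5\gamma\nu C}{n\sigma}\le\frac{\gamma\lambda}{2nL}.$$

The derivative of $\Psi$ along the segment is $\sum_i\langle\nabla_i\Psi-\overline{\nabla\Psi},g_i'-g_i\rangle$. Also, $\sum_i\|g_i'-g_i\|\le nL\|\theta-\theta'\|+2C/m$. Replacing $w$ by $w'$ costs at most $\|w-w'\|$. By Kantorovich duality, the two one-step laws are at $W_1$ distance at most

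$$\Big(1-\frac{\gamma\lambda}2\Big)\|\theta-\theta'\|+\frac{3\gamma C}{nm}.$$

By induction, $W_1(\theta_t,\theta_t')\le6C/(\lambda nm)$ for all $t$. This proves the stability bound.

**Advantage.** A step can also be written as $\Pi_\Theta(-\gamma F(g-\theta/\gamma+\xi))$. Apply Lemma A.2 to the indicator that $\Pi_\Theta(-\gamma F(x))$ lies in a given set. Now $V\le1/2$, so $\|\nabla_i\Psi\|\le1/(\sigma\sqrt n)$. Integrating from $g-\theta/\gamma$ to $g'-\theta'/\gamma$ bounds the one-step total variation by

$$\frac1{\sigma\sqrt n}\Big(\frac n\gamma\|\theta-\theta'\|+\frac{2C}m\Big).$$

An optimal coupling of $\theta_{T-1}$ and $\theta'_{T-1}$ gives $\mathrm{Adv}\le8C/(\gamma\lambda m\sigma\sqrt n)$, as claimed.

**Spreads.** For SMEA, Lemma A.1 and (1) bound the standard deviation of $\psi(F(g+\xi))$ by $\sigma/\sqrt n+B$. For $\sigma\ge2C$, we have $B\le4\sigma\frac fn\sqrt{\ln(en/f)}$. The trimmed mean is $(n-2f)^{-1/2}$-Lipschitz, because sorting is 1-Lipschitz in the Euclidean norm. Its spread follows from (1). ∎

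### A.4 Proof of Theorem 3.3

Let $k=\lfloor\log_2(T/8)\rfloor$ and $M=2^k$, so that $T/16<M\le T/8$.

**The circuit.** A gate $j$ holds a bit $b_j$, initially 0. At each step, all gates update by $b_j\leftarrow\mathbf 1\{w_j(b)>0\}$, where $w_j$ is affine. An input bit $b_0$, initially 0, takes a value $\iota_t$ at time $t+1$.

A *halver* with input $b_{\rm in}$ consists of two gates with

$$w_\vee=b_\vee-b_\wedge+b_{\rm in}-\tfrac12,\qquad w_\wedge=b_\vee-b_\wedge+b_{\rm in}-\tfrac32.$$

By induction, $b_\vee-b_\wedge$ is the parity of the number of earlier input ones. The output $b_\wedge$ equals 1 exactly one step after every second input one. A chain of $k$ halvers therefore first outputs 1 exactly $k$ steps after its $2^k$-th input one.

Our circuit has three parts:

- A counter of $k$ halvers, with input $b_0$ and output $b_{\rm cnt}$.
- A timer of $k+1$ halvers, with constant input 1 and output $b_{\rm tim}$.
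- A deadline gate with $w_{\rm dl}=b_{\rm dl}+b_{\rm tim}-\frac12$.

The deadline bit equals 1 exactly from time $2M+k+1$ onwards. With one more bit $b_p$, initially 0, define the trigger

$$w_p=2b_p+b_{\rm cnt}-b_{\rm dl}-\tfrac12.$$

The trigger becomes positive if and only if the event

$$\mathcal E=\Big\{\sum_{t<2M}\iota_t\ge M\Big\}$$

occurs. In that case, it does so by time $2M+k\le T/2$.

Every form $w$ above satisfies $|w|\le5/2$ on the unit cube, $|w|\ge1/2$ at its vertices, and $\|\nabla w\|\le\sqrt6$.

**The instance.** Set

$$A=\frac C4,\quad a=\frac{\chi fA}{10^5h},\quad\eta=\frac{\chi a}{10^4h},\quad\eta_\star=250\eta,\quad r=\frac{\gamma a}{2h},\quad D=\frac{\tau fA}{8h}.$$

Since $\chi\le1$ and $\tau\ge\gamma$, we have

$$a^2=fA\eta/10,\qquad\eta_\star\le a/(40h),\qquad r\le D.$$

Let $J$ index the input bit and the gates other than the trigger, so $|J|=4k+4$. The model is $\theta=(y,p,q,(x_j)_{j\in J})$, and $d=4k+7\le4\log_2T\le f$. In the box $\Theta$, the coordinate $q$ ranges over $[0,D]$ and all others over $[0,r]$. Put

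$$b_j=x_j/r,\qquad b_p=p/r,\qquad u=(e_y-e_p-e_q)/\sqrt3.$$

The sample space consists of all admissible quadratics on $\Theta$, with $\ell(\theta;z)=z(\theta)$. Each sample we use is the sum of

$$\ell_0(\theta)=\tfrac\lambda2q^2+\tfrac{L+\lambda}4(\|\theta\|^2-q^2)+Ay$$

and a term from the table. The last four rows form the $2f$ *right* participants, arranged in $f$ pairs.

| Participants | Additional term |
|---|---|
| $n-4f$ idle | $0$ |
| $2f$ left | $-A\langle u,\theta\rangle-2\sqrt3\,\eta_\star\,y\,w_p$ |
| one pair for each $j\in J\setminus\{0\}$ | $A\langle u,\theta\rangle\pm(2\sqrt3\,\eta\,y\,w_j+ax_j)$ |
| $f-4k-4$ filler pairs | $(A\pm\eta)\langle u,\theta\rangle$ |
| participant 1, sample $l$ | $(A+\Delta_l)\langle u,\theta\rangle+ax_0$ |
| participant 2 | $A\langle u,\theta\rangle-ax_0$ |

Here $|\Delta_l|\le C/8$, and $\Delta$ denotes the mean of $\Delta_1,\dots,\Delta_m$. Every other participant holds $m$ identical samples.

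These samples are admissible. The additional Hessians do not involve $q$ and have norm at most $2\sqrt{18}\,\eta_\star/r\le(L-\lambda)/2$. On $\Theta$, the gradients have norm at most $2A+C/8+\lambda D+3a<C$.

**Selection by SMEA.** We subtract the common vector $\nabla\ell_0(\theta)$ from all messages, which does not affect the selection, and still call them $X_i$. We absorb $\Delta$ into the noise by setting $\tilde\xi_1=\xi_1+\Delta u$ and $\tilde\xi_i=\xi_i$ for $i\ne1$.

Call $\langle u,X_i\rangle$ the *height* of participant $i$. At $y=0$, a gate pair sends

$$Au\pm(2\sqrt3\,\eta w_je_y+ae_j)+\tilde\xi_i,$$

so its noiseless heights are $A\pm2\eta w_j$. Left participants have noiseless height $-A'$, where $A'=A+2\eta_\star w_p$.

Call $\theta$ a *listening state* if $y=p=q=0$, all $b_j\in\{0,1\}$, and $w_p<0$. In such a state, each gate or filler pair has a *low* member, of noiseless height at most $A-\eta$, and a *high* member, of noiseless height at least $A+\eta$.

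**Lemma A.3.** *Suppose $\theta\in\Theta$, $y=0$ and $\|\tilde\xi_i\|\le\eta/10$ for all $i$.*

*(a) If $w_p\ge1/2$, SMEA drops $f$ left participants.*

*(b) In a listening state, SMEA drops the $f-1$ high participants and one of participants 1 and 2.*

*Proof.* **Choice of side.** Each $X_i$ is within $2a$ of $Au$, $0$ or $-Au$. The matrix whose rows are the components $X_i^\perp$ orthogonal to $u$ has operator norm at most $\sqrt2a+10\sqrt n\,\eta_\star\le2a$. Let $Q_I$ be the centered sum of squares of the heights over $I$. Cauchy–Schwarz gives $Q_I\le\Lambda_I\le Q_I+4a^2$.

The heights are within $\epsilon=6\eta_\star$ of the ideal values $(A,0,-A)$, and within $\epsilon=6\eta$ of the ideal values $(A,0,-A')$. For either choice, let $Q_I^0$ be computed from the ideal heights. Their absolute deviations from their mean over $I$ sum to at most $8.1fA$. Hence

$$|\Lambda_I-Q_I^0|\le16.2fA\epsilon+h\epsilon^2+4a^2\le17fA\epsilon.\tag{3}$$

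Use the first choice. If $I$ omits $j_+$ right, $j_-$ left and $j_0$ idle participants, then

$$Q_I^0=A^2\big(3f+j_0-(j_+-j_-)^2/h\big).$$

This is minimal when $j_+=f$ or $j_-=f$. Otherwise it is larger by at least $fA^2/h>204fA\eta_\star$. By (3), SMEA drops $f$ participants from a single side.

Now use the second choice. The value of $Q_I^0$ when dropping on the right, minus its value when dropping on the left, is

$$f(A'^2-A^2)(1-3f/h).$$

This has the sign of $w_p$. If $|w_p|\ge1/2$, its magnitude is at least $fA\eta_\star>204fA\eta$, because $h\ge7f$. By (3), this proves (a), and it shows that SMEA drops on the right in case (b).

**Choice within the right side.** Let $I$ omit any $f$ right participants. By (3), $\Lambda_I\ge2fA^2$. Let $v$ be a unit top eigenvector with $\langle v,u\rangle\ge0$, and put $c_i=\langle v,X_i-\bar X_I\rangle$ for $i\in I$. Then

$$\sum c_i=0,\qquad\sum c_i^2=\Lambda_I,\qquad|c_i|\le2A,\qquad\Lambda_Iv=\sum c_iX_i.$$

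Project the last identity on $u^\perp$ and on $e_j$. Since $\sum_i|\langle e_j,X_i\rangle|\le3a$, we obtain

$$\|v^\perp\|\le\frac{\sqrt2a}{A\sqrt f},\qquad|\langle v,e_j\rangle|\le\frac{3a}{fA}\quad(j\in J).\tag{4}$$

In particular, $\|v-u\|\le10^{-3}$, and every right member of $I$ satisfies $c_i\langle v,u\rangle\ge0.9A$.

For any other family $(X_i')_{i\in I}$, testing with $v$ and using convexity of the square gives

$$\Lambda(X')\ge\Lambda_I+2\sum_{i\in I}c_i\langle v,X_i'-X_i\rangle.\tag{5}$$

Consider any right participant, kept or not. Its score $\langle v,X_i-Au\rangle$ differs from its noiseless height minus $A$ by at most

$$9\eta\|v-u\|+\frac{3a^2}{fA}+\frac\eta{10}<\frac\eta2.$$

Thus, for every such $I$, the scores strictly order three classes: the low participants, then participants 1 and 2, then the high participants.

Exchange a kept right participant for a dropped one from a lower class. Inequality (5), applied at the subset obtained after the exchange, shows that $\Lambda$ strictly decreases. A minimizer therefore keeps all $f-1$ low participants and one of participants 1 and 2. ∎

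**The trajectory.** Let $\zeta=\eta/30$ and assume $|\Delta|\le\zeta$. Call a round *good* if all $\|\xi_i\|\le\zeta$. Since $d\le4\log_2T$ and $\sigma\le\sigma_-$, inequality (1) shows that a round is bad with probability at most

$$\beta=10^{-4}/(mT),$$

provided $c$ is small enough. We may also assume $\sigma\le\zeta\le C$.

Consider a good round in either case of Lemma A.3. The term $Ay$ in $\ell_0$ makes the $y$-component of the aggregate positive, so $y$ remains 0.

In a listening state, the $p$- and $q$-components of $\bar X_I$ are at least $fA/(\sqrt3h)-2\eta\ge fA/(2h)$. So $p$ and $q$ remain 0. Before projection, the new value of $x_j$ is

$$\big(1-\gamma\tfrac{L+\lambda}2\big)x_j\pm2r+\mathrm{err},\qquad|\mathrm{err}|\le\gamma\zeta\le r.$$

The first term lies in $[0,r]$, so projection gives exactly $r$ or $0$ according to the sign. For a gate, the sign is that of $w_j$. For $j=0$, it is positive exactly when participant 2 is kept. The algorithm therefore executes one step of the circuit.

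If $w_p\ge1/2$, the $p$- and $q$-components of $\bar X_I$ are at most $-fA/(2h)$. Then $p$ becomes $r$, which keeps $w_p\ge1/2$ whatever the other coordinates do. In each round, $q$ either ends at $D$ or increases by at least

$$\gamma\Big(\frac{fA}{2h}-\lambda D\Big)\ge\frac{3\gamma fA}{8h}.$$

It reaches $D$ within $\lceil T/2\rceil$ rounds and stays there.

**The membership test.** It remains to analyze the comparison between participants 1 and 2.

**Lemma A.4.** *Fix a listening state. There is a function $s^*$ of $\omega=(\xi_1^\perp,\xi_2,\dots,\xi_n)$, not depending on $\Delta$, with the following properties. In a good round, almost surely, participant 2 is kept exactly when $\Delta+\langle u,\xi_1\rangle>s^*$. Moreover,*

$$\|s^*\|_{L^2}\le1.01\sigma,\qquad\big|\mathbb P(\langle u,\xi_1\rangle>s^*)-\tfrac12\big|\le\beta.$$

*Proof.* Let $U$ consist of the idle, left and low participants. Put $s=\langle u,\tilde\xi_1\rangle$ and $s_2=\langle u,\xi_2\rangle$. If a vector in $\omega$ has norm above $\zeta$, set $s^*=s_2$. Otherwise, Lemma A.3 applies for all $|s|\le2\zeta$. By (5),

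$$H(s)=\Lambda_{U\cup\{1\}}-\Lambda_{U\cup\{2\}}$$

is strictly increasing on this interval. It is also continuous.

Let $\mathcal R$ be the reflection of the coordinate $x_0$. It fixes the noiseless messages of $U$ and exchanges those of participants 1 and 2. Let $X$ be the family indexed by $U\cup\{1\}$, and let $X'$ be the reflection of the family indexed by $U\cup\{2\}$. Then $H(s)=\Lambda(X)-\Lambda(X')$, both families satisfy (4), and

$$X_i-X_i'=2\langle e_0,\xi_i\rangle e_0\quad(i\in U),\qquad X_1-X_1'=(s-s_2)u+\xi_1^\perp-\mathcal R\xi_2^\perp.$$

Take $v$ and $(c_i)$ from either family. By (4) and $c_1\langle v,u\rangle\ge0.9A$,

$$\Big|\frac{\sum_ic_i\langle v,X_i-X_i'\rangle}{c_1\langle v,u\rangle}-(s-s_2)\Big|\le W,$$

where

$$W=\frac{2a}{A\sqrt f}\big(\|\xi_1^\perp\|+\|\xi_2^\perp\|\big)+\frac{14a}{fA}\sum_{i\in U}|\langle e_0,\xi_i\rangle|.$$

Applying (5) at $X'$ gives $H(s)>0$ for $s>s_2+W$. Applying it at $X$ gives $H(s)<0$ for $s<s_2-W$. Since $W\le\zeta/100$ here, $H$ has a unique zero $s^*$ in $[-2\zeta,2\zeta]$, and $|s^*-s_2|\le W$. Because $d\le f$, we have $\|W\|_{L^2}\le\sigma/100$, which bounds $\|s^*\|_{L^2}$.

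Finally, let $\Delta=0$. Reflecting all noises and exchanging $\xi_1$ with $\xi_2$ preserves their law and the good event, and it negates $H$. Given a good round, each participant is therefore kept with probability $1/2$. ∎

Define $\iota_t=\mathbf 1\{\Delta+\langle u,\xi_{t,1}\rangle>s^*\}$, taking $s^*=0$ when $\theta_t$ is not a listening state. Given the past, $\iota_t$ has mean

$$\pi(\Delta)=\mathbb E\,\Phi\big((\Delta-s^*)/\sigma\big),$$

where $\Phi$ is the standard normal distribution function. This is increasing in $\Delta$. For $|\Delta|\le\sigma/8$, Jensen's inequality gives

$$\pi'(\Delta)\ge\frac{e^{-(1.01+1/8)^2/2}}{\sigma\sqrt{2\pi}}\ge\frac1{5\sigma}.$$

Now let $\sigma/(8m)\le\Delta\le\zeta$, and put $\rho=\frac16\min\{\Delta/\sigma,1/8\}\ge1/(48m)$. Since $|\pi(0)-1/2|\le\beta\le\rho/5$, for every past we have

$$\pi(\Delta)\ge\tfrac12+\rho,\qquad\pi(-\Delta)\le\tfrac12-\rho.$$

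Thus $\sum_{t<2M}\iota_t$ stochastically dominates $\mathrm{Bin}(2M,\frac12+\rho)$ under $\Delta$. Under $-\Delta$, it is dominated by $\mathrm{Bin}(2M,\frac12-\rho)$.

For $|x-1/2|\le1/(4\sqrt M)$, the bound $\binom{2M}M\ge4^M/(2\sqrt M)$ gives

$$\frac d{dx}\mathbb P(\mathrm{Bin}(2M,x)\ge M)=M\binom{2M}Mx^{M-1}(1-x)^M\ge\frac38\sqrt M.$$

Consequently,

$$\mathbb P_\Delta(\mathcal E)-\mathbb P_{-\Delta}(\mathcal E)\ge\frac3{16}\min\{1,\rho\sqrt M\}\ge\frac1{256m}\ge8T\beta.\tag{6}$$

**Consequence for the lower bounds.** Let $\phi(\theta)=p+q-y=-\sqrt3\langle u,\theta\rangle$, which takes values in $[-r,D+r]$. With probability at least $1-T\beta$, all rounds are good, and then $\phi(\theta_T)=(D+r)\mathbf 1_{\mathcal E}$. By (6), there is an absolute constant $c_1>0$ such that, for $\sigma/(8m)\le\Delta\le\zeta$,

$$\mathbb E_\Delta\phi(\theta_T)-\mathbb E_{-\Delta}\phi(\theta_T)\ge c_1D\min\{1,\sqrt T\Delta/\sigma\}.\tag{7}$$

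Likewise, the probabilities of $\{q_T=D\}$ under $\Delta$ and $-\Delta$ differ by at least $c_1\min\{1,\sqrt T\Delta/\sigma\}$.

*Advantage and stability.* Take $\Delta=\frac18\min\{C/m,\sigma\}$. The two datasets with $\Delta_1=\pm m\Delta$ and $\Delta_l=0$ for $l>1$ are neighbors. The event $\{q_T=D\}$ proves the bound on $\mathrm{Adv}$.

The test losses $\ell_0\pm A\langle u,\theta\rangle$ are admissible and differ by $2A\phi/\sqrt3$. For one of them, the expected loss changes by at least $A/\sqrt3$ times the right side of (7). Since $D\ge\tau fC/(32n)$, this proves the bound on $\mathrm{Stab}$.

*Generalization.* Draw the $\Delta_l$ independently and uniformly from $\{\pm C/8\}$, and give every other participant a point mass. The population risk minus the empirical risk, both averaged over the $n$ participants, is $\Delta\phi(\theta_T)/(\sqrt3n)$. By symmetry of $\Delta$,

$$\mathbb E[\Delta\phi(\theta_T)]=\tfrac12\mathbb E\Big[|\Delta|\big(\mathbb E_{|\Delta|}\phi(\theta_T)-\mathbb E_{-|\Delta|}\phi(\theta_T)\big)\Big].$$

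Every nonzero value of $|\Delta|$ is at least $C/(8m)\ge\sigma/(8m)$, so (7) applies whenever $0<|\Delta|\le\zeta$. By the Paley–Zygmund inequality, $|\Delta|\ge C/(16\sqrt m)$ with probability at least $3/16$. By Hoeffding's inequality,

$$\mathbb P(|\Delta|>\zeta)\le2e^{-32m\zeta^2/C^2}.$$

Since $C/\sqrt m\le\sigma_-$, taking $c$ small makes this probability an arbitrarily small multiple of $1/m$. The event $|\Delta|>\zeta$ then contributes an arbitrarily small multiple of $CD/m$. The remaining values contribute at least an absolute constant times

$$\frac{CD}{\sqrt m}\min\Big\{1,\frac{C\sqrt T}{\sigma\sqrt m}\Big\}\ge\frac{CD}m.$$

Dividing by $\sqrt3n$ proves the last claim. ∎
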